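# Any Accuracy Curve Is Possible: Counting Accuracy Wells at Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how complicated the training accuracy of a wide linear network can be before its loss starts to move. Gusev, Golikov and Yarotsky found an *accuracy well* in this regime and determined the accuracy at one early and one later time. We show that their hypotheses allow any curve in between. For every depth $L\ge2$, we construct an isotropic, centered, class-balanced dataset with $O(\sqrt K)$ classes on which the accuracy takes $K$ prescribed rational values at $K$ prescribed times, with probability tending to one under Gaussian initialization. In particular, with $C$ classes the accuracy can fall from exactly $100\%$ to exactly $0$ and return $\Omega(C^2)$ times at asymptotically constant loss. This order is optimal: the total variation of the limiting accuracy during this phase is at most $(C-1)^2$, for any sample size, input dimension and depth. Both results rest on a description of the early predictor as a spectral filter with positive Taylor coefficients.

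## 1 Introduction

A linear network started near the origin learns the singular modes of its target at different speeds (Saxe et al., 2014; Gidel et al., 2019; Jacot et al., 2021). Much can happen while the loss is still on its first plateau (Atanasov et al., 2022). Accuracy is sensitive to these early changes because it ignores the scale of the predictor.

Gusev, Golikov and Yarotsky (2026), henceforth GGY, made this precise for isotropic inputs. A wide network first reproduces the classifier of the least-squares solution $\mathbf T$, and then that of its top singular block. With two layers it finally returns to $\mathbf T$. They interpret the resulting well as three stages: organization, bottleneck and recovery. In this interpretation, recovery comes with a substantial decrease of the loss.

In this paper we determine how far that description can be sharpened. One might hope that accuracy peaks at the accuracy of $\mathbf T$, or descends steadily to the bottleneck, or has a bounded number of wells. All three statements are false at every depth $L\ge2$. What remains true is a quadratic bound in the number of classes.

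Arbitrary learning curves have been constructed for other observables, notably test error as a function of model size (Chen et al., 2021). The difficulty with training accuracy is that the examples being scored also generate the dynamics. We know of no earlier bound on the number of accuracy wells of a factorized network. Appendix A discusses earlier work.

**Our contributions.**

- We *construct datasets with any prescribed accuracy curve*, using the optimal order of classes; see Theorem 3.2.
- We *bound the total variation of the accuracy*, and show that the bound is asymptotically exact when the target has an odd number $r=o(C)$ of distinct singular values; see Theorem 3.3.
- We *identify the predictor throughout the passage from organization to bottleneck*, at every depth; see Theorem 3.1.

## 2 A heuristic picture of repeated wells

This section is informal and is not used in the proofs.

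**One rival.** Near the origin, a mode with singular value $s$ has amplitude proportional to $\varphi(su)$, where $u$ is rescaled time and $\varphi$ depends only on the depth. With $r$ distinct singular values, the margin of an example against one rival class is a combination of $r$ such functions. It behaves like a polynomial of degree $r-1$.

**Rivals take turns.** An example is correct only if it beats all $C-1$ rivals. If each rival is active in its own time interval, correctness can change about $Cr$ times. The rank of $\mathbf T$ allows $r$ of order $C$.

**Keeping the data consistent.** To empty the well completely, every example must follow the same schedule, and these examples must also produce the intended target and covariance. We split the classes into four groups. For each example, one group contains its label and another supplies its rivals. A dominant mode suppresses the remaining two groups. Their coordinates can then repair the moments of the dataset without changing any prediction.

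## 3 Accuracy Curves in Deep Linear Networks under Vanishing Initialization

We use the setting of GGY. The dataset consists of $N$ inputs $\mathbf x_i\in\mathbb R^p$ with labels $c_i$ from $C$ classes. It is *isotropic*: $N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top=\gamma\mathbf I$ with $\gamma>0$. Its target is
$$\mathbf T=\frac1{N\gamma}\sum_i\mathbf e_{c_i}\mathbf x_i^\top=\sum_j s_j\mathbf p_j\mathbf q_j^\top\neq\mathbf 0,\qquad s_1\ge s_2\ge\cdots>0 .$$
Let $\mathbf T_{k_\star}$ be the sum of the terms with $s_j=s_1$. The accuracy $\mathcal A(\mathbf M)$ is the fraction of examples for which $\mathbf M\mathbf x_i$ has its strict maximum at $c_i$.

The network is $\mathbf M=\mathbf W_L\cdots\mathbf W_1$, with $L\ge2$, hidden width $H$ and independent $\mathcal N(0,\sigma^2)$ initial weights. Write $\mathbf W_{b:a}=\mathbf W_b\cdots\mathbf W_a$. Gradient flow on the squared loss, in the time $\tau=\gamma t$, is
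$$\dot{\mathbf W}_\ell=\mathbf W_{L:\ell+1}^\top(\mathbf T-\mathbf M)\mathbf W_{\ell-1:1}^\top .$$
Set $\alpha=\sigma\sqrt H$, and let $\mathbf M[u]$ be the predictor at rescaled time $u=s_1\alpha^{L-2}\tau$.

The dataset and the depth are fixed. Limits are taken along any sequence with $H\to\infty$ and $\alpha\to0$, and *with high probability* refers to this limit. Such statements also hold in GGY's sequential limit, $\sigma\downarrow0$ followed by $H\to\infty$.

**The microscopic predictor.** We first describe the trajectory.

**Theorem 3.1 [B.1] (Spectral filter).** *There is a series $\varphi(u)=\sum_{k\ge0}\omega_ku^{2k+1}$, depending only on $L$, with $\omega_0=L$, all $\omega_k>0$, and radius of convergence $u_\star\in(0,\infty]$, such that*
$$\alpha^{-L}\mathbf M[u]\longrightarrow\mathbf F(u):=\sum_j\varphi(us_j/s_1)\,\mathbf p_j\mathbf q_j^\top$$
*in probability. For each $U<u_\star$, the convergence is uniform on $[0,U]$, together with each derivative. Moreover,*
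$$\lim_{u\downarrow0}\frac{\mathbf F(u)}u=\frac{L}{s_1}\mathbf T,\qquad\lim_{u\uparrow u_\star}\frac{\mathbf F(u)}{\varphi(u)}=\frac{\mathbf T_{k_\star}}{s_1}.$$

For $L=2$ this is GGY's formula, with $\varphi(u)=\sinh 2u$. On $[0,U]$, the predictor and the change in loss are $O(\alpha^L)$.

The window $(0,u_\star)$ thus covers the passage from organization to bottleneck. If $\mathbf T$ and $\mathbf T_{k_\star}$ have unique top scores on all examples, both classifiers occur with high probability. For a fixed dataset, this improves the probability $1/2$ in GGY's Theorem 4.5 for $L>3$ and removes its assumption $s_1>s_2$.

**Prescribing the accuracy.** Call an isotropic dataset *regular* if:

- its inputs have mean zero and its classes have equal sizes;
- the singular values of $\mathbf T$ are distinct;
- each vector $\mathbf T\mathbf x_i$ and $\mathbf T_{k_\star}\mathbf x_i$ has distinct entries.

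A fixed regular dataset satisfies all hypotheses of GGY's general results, their Theorems 4.2 and 4.5.

**Theorem 3.2 [B.3] (Any accuracy curve is possible).** *Fix $L\ge2$.*

*(a) Let $0=u_1<u_2<\cdots<u_K<u_\star$ and $a_1,\dots,a_K\in\{0,1/q,\dots,1\}$. There is a regular dataset with*
$$C\le12\sqrt K+28,\qquad p=C-1,\qquad N=6qC^2,$$
*such that $\mathcal A(\mathbf T)=a_1$ and, with high probability, $\mathcal A(\mathbf M[u_k])=a_k$ for all $k\ge2$.*

*(b) Let $0<u_0<U<u_\star$, let $a:[0,U]\to[0,1]$ be continuous, and let $q\in\mathbb N$. There is a regular dataset such that, with high probability,*
$$\sup_{u_0\le u\le U}|\mathcal A(\mathbf M[u])-a(u)|\le1/q .$$

**Counting wells.** Let $r\le C$ be the number of distinct nonzero singular values of $\mathbf T$. Let $V$ be the total variation of $u\mapsto\mathcal A(\mathbf F(u))$ on $(0,u_\star)$. Define
$$\delta=\min_i\min_{c\ne c_i}|(\mathbf T\mathbf x_i)_{c_i}-(\mathbf T\mathbf x_i)_c|,\qquad\kappa=s_1\max_i\|\mathbf x_i\|/\delta .$$

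**Theorem 3.3 [B.2] (Total variation of the accuracy).** *Fix $L\ge2$.*

*(a) Every isotropic dataset satisfies $V\le(r-1)(C-1)$.*

*(b) Suppose $\delta>0$ and $0<u_0<U<u_\star$. With high probability, the total variation of $\mathcal A(\mathbf M[u])$ on $[u_0,U]$ is at most*
$$(C-1)\min\{r-1,\;c_{L,U}\log(2\kappa)\},$$
*where $c_{L,U}$ depends only on $L$ and $U$.*

*(c) For odd $r\le C-1$, the supremum of $V$ over isotropic datasets with these values of $C$ and $r$ is at least $(r-1)\bigl(C-\frac{r+3}2\bigr)$.*

Hence the largest total variation with $C$ classes lies between $(\frac12-o(1))C^2$ and $C^2$. For odd $r=o(C)$ it is $(1-o(1))(r-1)C$.

A *complete well* is a passage of the accuracy from exactly $1$ to exactly $0$ and back. It contributes at least $2$ to the total variation. Taking $(a_k)=(1,0,1,0,\dots)$ in Theorem 3.2 gives the following.

**Corollary 3.4.** *At every depth $L\ge2$, the largest number of successive complete wells in $(0,u_\star)$, over regular datasets with at most $C$ classes, is $\Theta(C^2)$. The order $\sqrt K$ in Theorem 3.2(a) is optimal.*

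## 4 Discussion

**Recovery does not require loss decay.** In these examples the network learns and forgets its entire training set $\Theta(C^2)$ times on the first loss plateau. On the same data, the model with $L=1$ has nondecreasing accuracy by GGY's Theorem 4.1, since $\mathcal A(\mathbf T)=1$. The wells therefore come from factorization. Theorem 3.2 also allows $\mathcal A(\mathbf T)=0$ with perfect accuracy at an intermediate time.

**Few classes force simple curves.** Centered inputs give $\mathbf 1^\top\mathbf T=\mathbf 0$, so $r\le C-1$. The proof of Theorem 3.3(a) applies to each example separately. With two classes, no example is forgotten along the limiting trajectory in the window. With three, each is forgotten at most once.

**Limitations and future directions.** These are worst-case results, and we do not estimate the required width. Our margins are very small. Theorem 3.3(b) shows that this is unavoidable: quadratically many wells in a fixed window force $\kappa\ge e^{\Omega(C)}$. The upper bounds concern the wide limit on the first plateau. They do not cover later training, or the fluctuation-driven collapse in GGY's random unary model. The factor of two between our bounds on $V$ remains open.

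## A Related Work

### A.1 Non-monotone predictions and designed curves

GGY is the closest work and supplies our model. Earlier, Saxe et al. (2019) showed that unequal mode speeds cause transient errors in individual predictions, and Toneva et al. (2019) observed repeated forgetting of individual examples. Our construction synchronizes such events across the whole training set.

Chen et al. (2021) design regression risk curves as features are added. Bodin and Macris (2022) and Olmin and Lindsten (2024) study multiple or double descent of squared error during training. In our setting the squared error is asymptotically constant. The form of Theorem 3.2, and our title, follow Greenbaum et al. (1996).

### A.2 Wide linear networks

Chizat et al. (2022) prove an infinite-width limit for three-layer networks with one output and outline the deeper case. Bordelon and Pehlevan (2025) give mean-field equations that allow several outputs. Theorem 3.1 is a near-origin counterpart. The features we need are the positivity of the coefficients and convergence on the whole window.

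Taking wide limits of Taylor coefficients by Wick's formula is the approach of Yarotsky et al. (2026), who use it formally for tensor decompositions. The zero counts below use classical tools: Descartes' rule in Laguerre's form, and Jensen's formula.

## B Accuracy Curves in Deep Linear Networks under Vanishing Initialization

### B.1 The microscopic predictor

*Proof of Theorem 3.1.* We compute the limiting Taylor coefficients and then continue analytically.

Put $\mathbf Z_\ell=\mathbf W_\ell/\alpha$ and $\boldsymbol\Pi=\mathbf Z_{L:1}=\alpha^{-L}\mathbf M$. With primes denoting $d/du$,
$$\mathbf Z_\ell'=s_1^{-1}\mathbf Z_{L:\ell+1}^\top(\mathbf T-\alpha^L\boldsymbol\Pi)\mathbf Z_{\ell-1:1}^\top.\tag{1}$$
The initial entries are $\mathcal N(0,1/H)$, so all initial operator norms are at most $3$ with high probability. By orthogonal invariance, we may take $\mathbf T/s_1$ diagonal, with entries $\rho_j\in[0,1]$ and $\rho_1=1$. Set $\rho_j=0$ beyond the rank.

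*Step 1: decoupling of the derivatives.* The term $\alpha^L\boldsymbol\Pi$ changes each $\boldsymbol\Pi^{(k)}(0)$ by $O(\alpha^L)$ on the event above, so we omit it in Steps 1 and 2.

Let $\mathbf a_j=\mathbf Z_1\mathbf e_j$, $\mathbf b_j=\mathbf Z_L^\top\mathbf e_j$ and $\mathbf Y=\mathbf Z_{L-1:2}$. Then $\Pi_{ij}=\mathbf b_i^\top\mathbf Y\mathbf a_j$ and, for $1<\ell<L$,
$$\mathbf a_j'=\rho_j\mathbf Y^\top\mathbf b_j,\qquad\mathbf b_j'=\rho_j\mathbf Y\mathbf a_j,\qquad\mathbf Z_\ell'=\sum_j\rho_j(\mathbf Z_{L-1:\ell+1}^\top\mathbf b_j)(\mathbf Z_{\ell-1:2}\mathbf a_j)^\top .$$
A *chain of type $(i,j)$* is an expression $\mathbf v^\top w\,\tilde{\mathbf v}$. Here $\mathbf v\in\{\mathbf a_i,\mathbf b_i\}$, $\tilde{\mathbf v}\in\{\mathbf a_j,\mathbf b_j\}$, and $w$ is a word in the middle factors and their transposes. The chain is *mixed* if $i\ne j$.

Differentiating an endpoint gives $\rho_i$ or $\rho_j$ times a chain of the same type. Differentiating a letter gives a sum over $l$ of $\rho_l$ times a product of chains of types $(i,l)$ and $(l,j)$. Thus a product with a mixed factor differentiates into products with a mixed factor.

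It follows that every term of $\Pi_{ij}^{(k)}$ with $i\ne j$ has a mixed factor. Apart from such terms, $\Pi_{jj}^{(k)}$ is $\rho_j^k$ times a polynomial in chains of type $(j,j)$. This polynomial has nonnegative integer coefficients and depends only on $k$ and $L$.

*Step 2: limits of the coefficients.* By Wick's formula, $\mathbb E\,H^{-1}\operatorname{tr}w$ at $u=0$ is a Laurent polynomial in $H$ with nonnegative coefficients. It is bounded, because the operator norms have bounded moments. So it has a limit $t(w)\ge0$. The Gaussian Poincaré inequality gives $\operatorname{Var}(H^{-1}\operatorname{tr}w)=O(H^{-2})$.

Given $w$, a chain has variance at most $2\|w\|^2/H$. Its mean is $H^{-1}\operatorname{tr}w$ if its endpoints are the same vector, and $0$ otherwise. It therefore converges in probability to $t(w)$ or $0$. Consequently
$$\Pi_{ij}^{(k)}(0)\longrightarrow\mathbf 1\{i=j\}\,\rho_j^k\,m_k,$$
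where $m_k\ge0$ depends only on $k$ and $L$.

Each differentiation changes the parity of the number of $\mathbf b$-endpoints in a product. For even $k$ this number is odd, so some chain joins an $\mathbf a$ to a $\mathbf b$. Hence $m_k=0$ for even $k$.

Differentiating the right endpoint $2k+1$ times produces $\mathbf b_j^\top(\mathbf Y\mathbf Y^\top)^{k+1}\mathbf b_j$. By Jensen's inequality its limit is at least $t(\mathbf Y\mathbf Y^\top)^{k+1}=1$. Thus $\omega_k:=m_{2k+1}/(2k+1)!>0$. The first derivative has $L$ unmixed terms, each tending to $\rho_j$, so $\omega_0=L$.

*Step 3: convergence on the window.* It suffices to argue along subsequences on which, almost surely, all these coefficients converge and the initial norm bound eventually holds. Fix such a realization, and assume $\alpha\le1$.

We use two facts. First, suppose all factor norms are at most $B$ at a real time. Picard iteration extends the solution of (1) holomorphically to a disc about that time, with norms at most $2B$. The radius $d(B)>0$ does not depend on $H$.

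Second, (1) is gradient ascent for $f=(\langle\mathbf T,\boldsymbol\Pi\rangle-\frac12\alpha^L\|\boldsymbol\Pi\|_{\rm F}^2)/s_1$. By Cauchy–Schwarz,
$$\sum_\ell\|\mathbf Z_\ell(u)-\mathbf Z_\ell(0)\|_{\rm F}^2\le U\,(f(U)-f(0)),\qquad0\le u\le U.\tag{2}$$

Call $U$ *good* if, for all large $H$, the factors are holomorphic and uniformly bounded in operator norm on a fixed connected complex neighborhood of $[0,U]$. Small $U$ are good by the first fact. For good $U$, Montel's theorem and Step 2 show that $\boldsymbol\Pi$ converges locally uniformly there to a function with the Taylor series of $\mathbf F$. In particular, $u_\star>0$.

Let $\bar U$ be the supremum of the good values. We claim that the following cannot hold together: $\bar U$ is finite, $\bar U\le u_\star$, and $\mathbf F$ is bounded on $[0,\bar U)$. If they did, then $\boldsymbol\Pi(U)\to\mathbf F(U)$ for each $U<\bar U$. By (2), the factors would eventually be bounded on $[0,U]$ by a constant $B$ independent of $U$. Then $U+d(B)/2$ would be good, which is impossible for $U$ close to $\bar U$.

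The claim gives $\bar U\ge u_\star$. This proves the convergence, and Cauchy's estimates extend it to derivatives.

*Step 4: the endpoints.* The limit at $0$ follows from $\omega_0=L$. At the other end, we need $\varphi(\rho u)/\varphi(u)\to0$ for $\rho<1$.

If $u_\star=\infty$, positivity of all coefficients gives $\limsup\varphi(\rho u)/\varphi(u)\le\rho^{2k+1}$ for every $k$. If $u_\star<\infty$, it suffices to show that $\varphi$ is unbounded on $[0,u_\star)$. Otherwise the claim gives $\bar U>u_\star$, and the limit of $\Pi_{11}$ continues $\varphi$ analytically past $u_\star$. This contradicts Pringsheim's theorem, by which a series with nonnegative coefficients is singular at its radius of convergence. ∎

### B.2 Counting wells

**Lemma B.1.** *Let $\rho_1,\dots,\rho_r\in(0,1]$ be distinct and let $\beta\in\mathbb R^r$ be nonzero. Then $h(u)=\sum_j\beta_j\varphi(\rho_ju)$ has at most $r-1$ zeros in $(0,u_\star)$, counted with multiplicity.*

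*Proof.* We have $h(u)=\sum_k\omega_k\,e(2k+1)\,u^{2k+1}$, where $e(t)=\sum_j\beta_j\rho_j^t$. By Rolle's theorem and induction, $e$ has at most $r-1$ real zeros. Since $\omega_k>0$, the coefficients of $h$ are not all zero and change sign at most $r-1$ times.

Descartes' rule for real power series bounds the number of positive zeros within the radius of convergence, with multiplicity, by the number of sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). ∎

For a positive semidefinite $d\times d$ matrix $\mathbf Q$, let $\Xi(\mathbf Q)$ be the list of the $2d$ vectors $\pm\sqrt d\,\mathbf Q^{1/2}\mathbf e_i$. It has mean zero and second moment $\mathbf Q$.

*Proof of Theorem 3.3.*

*Step 1: part (a).* Each margin $h(u)=(\mathbf e_{c_i}-\mathbf e_c)^\top\mathbf F(u)\mathbf x_i$ either vanishes identically or satisfies Lemma B.1. In both cases $\mathbf 1\{h>0\}$ has total variation at most $r-1$. Correctness of an example is a product of $C-1$ such indicators, so its variation is at most $(r-1)(C-1)$. Averaging over examples proves (a).

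*Step 2: part (b).* Fix $U'\in(U,u_\star)$. On the complex disc $|u|\le U'$,
$$|h(u)/u|\le\sqrt2\max_i\|\mathbf x_i\|\,\varphi(U')/U',\qquad|h'(0)|\ge L\delta/s_1 .$$
Jensen's formula bounds the number of zeros of $h$ in $(0,U]$ by
$$\frac{\log\bigl(\sqrt2\,\kappa\,\varphi(U')/(LU')\bigr)}{\log(U'/U)}\le c_{L,U}\log(2\kappa),$$
where we used $\kappa\ge1/\sqrt2$.

Around each zero of $h$ in $[u_0,U]$, of multiplicity $k$, choose a small interval on which $h^{(k)}$ is bounded away from zero. By Theorem 3.1 and Rolle's theorem, with high probability the margin of $\mathbf M[u]$ has at most $k$ zeros there, with multiplicity. It has no zeros elsewhere in $[u_0,U]$. Both zero counts therefore transfer to $\mathbf M[u]$, and the argument of Step 1 proves (b).

*Step 3: margins for part (c).* Fix $1=\rho_1>\cdots>\rho_r>0$ and number the classes $0,\dots,C-1$. For $d\ge1$, put $d'=\min(d,r)$ and let $\nu_d$ be the largest even integer less than $d'$. For odd $r$,
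$$\sum_{d=1}^{C-1}\nu_d=(r-1)\Bigl(C-\frac{r+3}2\Bigr).$$
Choose disjoint closed intervals $I_d\subset(0,u_\star)$ and $\nu_d$ points in each. Some nonzero combination
$$h_d(u)=\sum_{j=d'-\nu_d}^{d'}b_{dj}\varphi(\rho_ju)$$
vanishes at the points in $I_d$. Set the other $b_{dj}$ to zero.

By Lemma B.1, these zeros are simple, there are no others, and $b_{dd'}\ne0$. Since $\nu_d$ is even, we may take $h_d>0$ outside $I_d$. Then $\min_dh_d$ changes sign $\sum_d\nu_d$ times.

*Step 4: a target with these margins.* For small $\varepsilon>0$, define $\mathbf y_j\in\mathbb R^C$ by $(\mathbf y_j)_0=0$ and $(\mathbf y_j)_d=-\varepsilon^{d'}b_{dj}$. This vector is $O(\varepsilon^j)$ and is supported on $d\ge j$. For $j<r$ we have $\varepsilon^{-j}\mathbf y_j\to-b_{jj}\mathbf e_j$.

For $j=2,\dots,r$ in turn, change entries $1,\dots,j-1$ of $\mathbf y_j$ to make it orthogonal to its predecessors. After the $i$th equation is divided by $\varepsilon^i$, the matrix of this linear system tends to $\operatorname{diag}(-b_{ii})$, and its right side is $o(\varepsilon^j)$. So the changes are $o(\varepsilon^j)$, and the limits above are preserved.

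Set $\mathbf T=\sum_j\rho_j\mathbf y_j\mathbf e_j^\top/\|\mathbf y_j\|$ and $\mathbf z=(\|\mathbf y_j\|)_{j\le r}$. Then $\mathbf F(u)\mathbf z=\sum_j\varphi(\rho_ju)\mathbf y_j$. The margin of class $0$ against class $d$ is $\varepsilon^{d'}(h_d(u)+o(1))$, so all sign changes survive for small $\varepsilon$.

*Step 5: a dataset with this target.* Fix a small rational $\lambda>0$. Let a fraction $1-\lambda$ of the examples equal $\gamma\mathbf z$, with label $0$. Divide the rest equally among the classes. Class $c$ receives the inputs $\boldsymbol\mu_c+\Xi(\mathbf Q)$, where
$$\boldsymbol\mu_c=\frac{C\gamma}\lambda\bigl(\mathbf T^\top\mathbf e_c-(1-\lambda)\mathbf 1\{c=0\}\mathbf z\bigr),$$
$$\lambda\mathbf Q=\gamma\mathbf I-(1-\lambda)\gamma^2\mathbf z\mathbf z^\top-\frac\lambda C\sum_c\boldsymbol\mu_c\boldsymbol\mu_c^\top .$$
The last matrix is $\gamma\mathbf I-O(\gamma^2)$, so it is positive definite for small $\gamma$. The dataset is isotropic, has target $\mathbf T$, and satisfies $V\ge(1-2\lambda)\sum_d\nu_d$. Letting $\lambda\downarrow0$ proves (c). ∎

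### B.3 Prescribing the accuracy

The construction above leaves some examples uncontrolled and has very unequal classes. The next one controls every example. The *overall margin* of an example is its correct score minus its largest other score. We extend $\mathbf F(u)/u$ continuously to $u=0$.

**Proposition B.2 (Realization).** *Let $U<u_\star$, $\zeta>0$ and $\theta_1,\dots,\theta_q\in\mathbb R$. Let $g_1,\dots,g_m$ be polynomials of degree less than $\nu$, and put $g(u)=\min_dg_d(u^2)$.*

*There is a regular dataset with $C=4(m+2\nu)$, $p=C-1$ and $N=6qC^2$, divided into $q$ equal parts, with the following property. For every $u\in[0,U]$, each example of part $l$ has positive overall margin under $\mathbf F(u)/u$ if $g(u)\ge\theta_l+\zeta$, and negative overall margin if $g(u)\le\theta_l-\zeta$.*

*Proof.* We design the scores within one group of $n=m+2\nu$ classes and then assemble four groups. There are two small parameters: $\eta$ is chosen first, and $\varepsilon$ afterwards. Constants in estimates involving $\eta$ depend only on $L$ and the data of the proposition. All estimates are uniform on $[0,U]$.

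*Step 1: approximating polynomials.* Fix distinct $t_1,\dots,t_\nu\in[1,5/4]$, and set
$$\rho_j=\eta t_j,\qquad\psi_j(u)=\varphi(\rho_ju)/u=L\rho_j(1+O(\eta^2)).$$
Given a polynomial $\sum_{k<\nu}\beta_ky^k$, solve the Vandermonde system $\sum_jb_j\rho_j^{2k+1}=\beta_k/\omega_k$ for $0\le k<\nu$. The solution is $O(\eta^{1-2\nu})$. The terms of $\psi_j$ with $k\ge\nu$ sum to $O(\eta^{2\nu+1})$. Hence
$$\sum_jb_j\psi_j(u)=\sum_{k<\nu}\beta_ku^{2k}+O(\eta^2).$$
Let $b_{dj}$ be the coefficients obtained from $g_d$, and $b_{0j}$ those obtained from the constant $1$. Then
$$\sum_j(b_{dj}-\theta_lb_{0j})\psi_j(u)=g_d(u^2)-\theta_l+O(\eta^2).\tag{3}$$

*Step 2: singular vectors within a group.* Split the $n$ coordinates into $A=\{1,\dots,m\}$ and two sets $D,D'$ of size $\nu$. Let $\beta\in(0,\frac12)$ solve $\nu\beta^2+2m\beta=m$. With $\mathbf e_j^D$ the $j$th coordinate vector of $D$, put
$$\mathbf v_j=\mathbf 1_A+\beta\mathbf 1_D-(m+\nu\beta)\mathbf e^D_j .$$
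These vectors have zero sum, equal $1$ on $A$, and are less than $\frac12$ elsewhere. Two different ones have inner product $m-2m\beta-\nu\beta^2=0$.

Let $\bar b_j=m^{-1}\sum_{d\in A}b_{dj}$, and let $\mathbf K$ be the $m\times\nu$ matrix with entries $b_{dj}-\bar b_j$. The matrix $\|\mathbf K\|_{\rm op}^2\mathbf I-\mathbf K^\top\mathbf K$ is positive semidefinite and singular. It is therefore the Gram matrix of $\nu$ zero-sum vectors in $\mathbb R^{D'}$.

Let $\mathbf f_j$ equal the $j$th column of $\mathbf K$ on $A$, zero on $D$, and the $j$th of these vectors on $D'$. Then $\mathbf 1$, the $\mathbf v_j$ and the $\mathbf f_j$ are pairwise orthogonal.

Choose mutually orthogonal projections $\mathbf E_1,\dots,\mathbf E_\nu$ with sum $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^\top/n$, such that the range of $\mathbf E_j$ contains $\mathbf v_j$ and $\mathbf f_j$. Define
$$\mathbf B=\sum_j\rho_j\mathbf E_j,\qquad\boldsymbol\Psi(u)=\sum_j\psi_j(u)\mathbf E_j .$$

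*Step 3: scores of the label and of its rivals.* For $c\le n$, let
$$G_c(u)=(\boldsymbol\Psi(u)\mathbf B\mathbf e_c)_c=\sum_j(\mathbf E_j)_{cc}\,\rho_j\psi_j(u)>0 .$$
We have $\|\boldsymbol\Psi\mathbf B/(L\eta^2)-\mathbf J\|_{\rm op}\le\frac9{16}+O(\eta^2)<1/\sqrt2$. Since $(\mathbf e_c-\mathbf e_d)^\top\mathbf J\mathbf e_c=1$ for $d\neq c$,
$$(\boldsymbol\Psi\mathbf B\mathbf e_c)_d<G_c\qquad(d\ne c).\tag{4}$$

Define the zero-sum vectors
$$\mathbf z_{cl}=\sum_j(\mathbf E_j)_{cc}\,\rho_j\mathbf v_j-\varepsilon\sum_j\bigl(\mathbf f_j+(\bar b_j-\theta_lb_{0j})\mathbf v_j\bigr).$$
Under $\boldsymbol\Psi$, the first sum has score exactly $G_c$ on $A$ and at most $G_c/2$ elsewhere. For small enough $\varepsilon>0$, we thus have $\|\mathbf z_{cl}\|=O(\eta)$ and
$$(\boldsymbol\Psi\mathbf z_{cl})_d<G_c\qquad(d\notin A).\tag{5}$$
By (3),
$$G_c-(\boldsymbol\Psi\mathbf z_{cl})_d=\varepsilon\bigl(g_d(u^2)-\theta_l+O(\eta^2)\bigr)\qquad(d\in A).\tag{6}$$

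*Step 4: the dataset.* Take four groups of $n$ classes. Let $\iota_k$ embed $\mathbb R^n$ as group $k$, and put $\mathbf 1_k=\iota_k\mathbf 1$. Inputs lie in the zero-sum subspace of $\mathbb R^{4n}$, which we identify isometrically with $\mathbb R^{C-1}$.

This subspace is an orthogonal sum of two parts. Let $\mathbf P_0$ project onto its vectors that are constant on each group. Let $\mathbf P_1$ project onto those with zero sum on each group.

Choose independently and uniformly:

- an ordered pair $(o,h)$ of distinct groups;
- an index $c\le n$ and a part $l\le q$;
- a sign $\chi=\pm1$.

Call the other two groups $k<k'$ *idle*. The example has label $(o,c)$ and input
$$\mathbf x=(2+\chi)\mathbf w+\mathbf y+\boldsymbol\xi,\qquad\mathbf w=\frac{\mathbf 1_o+\mathbf 1_h-\mathbf 1_k-\mathbf 1_{k'}}{2\sqrt n},$$
$$\mathbf y=\frac{4\sqrt n}3\Bigl(\iota_o\mathbf B\mathbf e_c+\iota_h\mathbf z_{cl}-\frac{1-4\chi}2(\iota_k+\iota_{k'})\mathbf z_{cl}\Bigr).$$

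To define $\boldsymbol\xi$, let $\gamma=5/3$ and let $\boldsymbol\Sigma=\mathbb E\,\mathbf y\mathbf y^\top$ have blocks $\boldsymbol\Sigma_{kk'}$. Set
$$\mathbf Q_{kk'}=\begin{pmatrix}2(\gamma\mathbf J-\boldsymbol\Sigma_{kk})&-6\boldsymbol\Sigma_{kk'}\\-6\boldsymbol\Sigma_{k'k}&2(\gamma\mathbf J-\boldsymbol\Sigma_{k'k'})\end{pmatrix}.$$
Since $\boldsymbol\Sigma=\mathbf P_1\boldsymbol\Sigma\mathbf P_1=O(\eta^2)$, this matrix is positive semidefinite for small $\eta$. Draw $\boldsymbol\xi$ uniformly from $\Xi(\mathbf Q_{kk'})$ and place it on the idle groups. Then $\mathbf P_1\boldsymbol\xi=\boldsymbol\xi$ and $\|\boldsymbol\xi\|=O(1)$.

The dataset lists every outcome once. Its classes have equal sizes, and $N=12\cdot n\cdot q\cdot2\cdot4n=6qC^2$.

*Step 5: its moments.* Given $o$, the mean of $\mathbf w$ is $\bar{\mathbf w}_o=\frac{2\sqrt n}3\mathbf P_0\mathbf e_{(o,c)}$. Each other group is $h$ with probability $\frac13$ and idle with probability $\frac23$. The terms in $\mathbf z_{cl}$ therefore cancel on average, and class $(o,c)$ has mean
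$$\frac{4\sqrt n}3\,\mathbf S\mathbf e_{(o,c)},\qquad\mathbf S=\mathbf P_0+\mathbf B\oplus\mathbf B\oplus\mathbf B\oplus\mathbf B .$$
As $\mathbf S\mathbf 1=\mathbf 0$, the inputs are centered.

Up to sign, $\mathbf w$ is uniform on an orthonormal basis of the three-dimensional range of $\mathbf P_0$. Thus $\mathbb E(2+\chi)^2\mathbf w\mathbf w^\top=\gamma\mathbf P_0$. Averaging over the six idle pairs gives $\mathbb E\,\boldsymbol\xi\boldsymbol\xi^\top=\gamma\mathbf P_1-\boldsymbol\Sigma$. Cross terms with $\boldsymbol\xi$ vanish, since its conditional mean is zero.

It remains to compute $\mathbb E(2+\chi)\mathbf w\mathbf y^\top$. The term in $\mathbf B\mathbf e_c$ vanishes on averaging over $c$. A given group $a$ is $h$ with probability $\frac14$, and then $\mathbf w$ has mean $\bar{\mathbf w}_a$. It is idle with probability $\frac12$, and then $\mathbf w$ has mean $-\bar{\mathbf w}_a$. Also $\mathbb E(2+\chi)=2$ and $-\frac12\mathbb E(2+\chi)(1-4\chi)=1$. Hence
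$$\mathbb E(2+\chi)\mathbf w\mathbf y^\top=\frac{4\sqrt n}3\sum_a\Bigl(\frac24-\frac12\Bigr)\bar{\mathbf w}_a(\iota_a\mathbb E\,\mathbf z_{cl})^\top=\mathbf 0 .$$

We conclude that $\mathbb E\,\mathbf x\mathbf x^\top=\gamma(\mathbf P_0+\mathbf P_1)$, so the dataset is isotropic. Its target is a positive multiple of $\mathbf S$. Therefore
$$\frac{\mathbf F(u)}u=\frac{\varphi(u)}u\mathbf P_0+\boldsymbol\Psi(u)\oplus\boldsymbol\Psi(u)\oplus\boldsymbol\Psi(u)\oplus\boldsymbol\Psi(u).\tag{7}$$

*Step 6: its predictions.* Apply (7) to an input. The first term adds one common amount, at least $L/(2\sqrt n)$, to every class in groups $o$ and $h$. It subtracts that amount from every idle class. The second term is $O(\eta)$. For small $\eta$, the label thus beats all idle classes.

On groups $o$ and $h$ the vector $\boldsymbol\xi$ vanishes. By (4) and (5), the label beats every other class there, except possibly the classes $(h,d)$ with $d\in A$. Its margins against these are $4\sqrt n/3$ times (6). Once the error in (3) is below $\zeta$, the overall margin has the required signs.

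*Step 7: regularity.* Keep the labels fixed. Let $\mathcal X$ be the set of centered input matrices with second moment $\gamma\mathbf I$. It is a Stiefel manifold of $p$-frames in dimension $N-1>p$, so it is connected and real analytic.

The sign conditions are strict inequalities on compact sets of times. Moreover, $\mathbf F(u)/u$ is a uniformly convergent series in $\mathbf T/s_1$ and its transpose. The conditions therefore persist near our dataset, and it suffices to show that regular datasets are dense in $\mathcal X$.

Put $\Delta(\mathbf v)=\det[\mathbf v,\mathbf T^\top\mathbf T\mathbf v,\dots,(\mathbf T^\top\mathbf T)^{p-1}\mathbf v]$. For all $i$ and all classes $c\ne c'$, consider
$$\Delta(\mathbf x_i),\qquad\Delta\bigl(\mathbf T^\top(\mathbf e_c-\mathbf e_{c'})\bigr),\qquad(\mathbf e_c-\mathbf e_{c'})^\top\mathbf T\mathbf x_i.\tag{8}$$
We have $\Delta(\mathbf v)\ne0$ exactly when $\mathbf T^\top\mathbf T$ has simple spectrum and $\mathbf v$ is orthogonal to none of its eigenvectors. So the dataset is regular whenever all quantities in (8) are nonzero. The same criterion shows that each is a nonzero polynomial in $(\mathbf T,\mathbf x_i)$ on the space $\mathbf 1^\top\mathbf T=\mathbf 0$.

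Every sufficiently small pair $(\mathbf T,\mathbf x_i)$ in this space occurs in $\mathcal X$. To see this, place all inputs at the class means $C\gamma\mathbf T^\top\mathbf e_c$. Move example $i$ to $\mathbf x_i$, and move another example of its class by the opposite vector. Then move $p$ further pairs in that class by opposite vectors, chosen to supply the missing positive definite second moment. There is room, since each class has $6qC\ge2p+2$ examples.

Thus no function in (8) vanishes identically on $\mathcal X$. By analyticity their zero sets are nowhere dense, which proves the proposition. ∎

*Proof of Theorem 3.2.* We apply Proposition B.2 with $\theta_l=(l-\frac12)/q$ and $\zeta=1/(4q)$.

*Part (a).* Take $U=u_K$, $b=2\lceil\sqrt{K/8}\rceil$ and $m=\lceil K/b\rceil$. Split the nodes $y_k=u_k^2$ into $m$ consecutive blocks of size $b$. If needed, complete the last block with larger nodes carrying arbitrary values.

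Let $P_d$ be the polynomial of degree less than $b$ with $P_d(y_k)=a_k$ on block $d$. Set
$$g_d(y)=P_d(y)+\Lambda\prod_{k\in\text{block }d}(y-y_k).$$
Since $b$ is even, the product is positive at all nodes outside the block. For large $\Lambda$, we have $g_d>1$ at those nodes. Hence $g(u_k)=a_k$ for every $k$.

The proposition applies with $\nu=b+1$ and gives
$$C=4(m+2b+2)\le8\sqrt{2K}+28\le12\sqrt K+28 .$$
At $u_k$, exactly $qa_k$ parts have positive overall margin, and the others have negative overall margin. At $u_1=0$ this says $\mathcal A(\mathbf T)=a_1$. For $k\ge2$, Theorem 3.1 transfers these finitely many strict inequalities to $\mathbf M[u_k]$.

*Part (b).* Take $m=1$. By the Weierstrass theorem, choose $g_1$ with $|g_1(u^2)-a(u)|\le1/(4q)$ on $[0,U]$. Part $l$ then has positive overall margin where $a(u)\ge l/q$, and negative overall margin where $a(u)\le(l-1)/q$.

These sets of times are compact, so the margins are bounded away from zero on them. Theorem 3.1 transfers their signs uniformly on $[u_0,U]$. With high probability, $q\,\mathcal A(\mathbf M[u])$ therefore lies between $\lfloor qa(u)\rfloor$ and $\lceil qa(u)\rceil$ throughout this interval. ∎
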